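# Smoothed Complexity of Power-Mean Linkage: Three Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of tuning power-mean linkage by enumeration depends on how many cluster trees appear as its exponent varies. Sharma (2026) proved that $n$ points with independent distances in $[1,2]$, each of density at most $\kappa$, have $O(\kappa n^5\sqrt{\log n})$ trees in expectation. We determine how far this bound can be improved. For $400\le\kappa\le n^{O(1)}$, the largest expected number of trees is $\kappa n^{3\pm o(1)}$. It falls to $\widetilde\Theta(\kappa n^{5/2})$ when the densities have Fisher information at most $\kappa^2$, and to $\widetilde\Theta(\kappa n^2)$ when the exponent is nonnegative. Thus the single-linkage half of the family is polynomially more complex than the complete-linkage half. All three lower bounds come from one construction, which repeatedly reverses the order in which a large cluster absorbs singletons. We prove a matching upper bound for each.

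## 1 Introduction

Agglomerative clustering starts from singletons and repeatedly joins the two closest clusters. The meaning of "closest" is a design choice, which data-driven algorithm design makes by optimizing over a family of rules on sample instances [2, 6]. The standard exact method sweeps the parameter and evaluates every tree it meets [2, 5]. We ask how many trees such a sweep meets when the input is noisy.

Let $S$ have $n\ge3$ points. Power-mean linkage with exponent $\alpha\in\mathbb R$ merges the two current clusters minimizing
$$D_\alpha(U,V)=\Big(\frac1{|U||V|}\sum_{u\in U,\,v\in V}\delta_{uv}^{\alpha}\Big)^{1/\alpha},$$
with the geometric mean at $\alpha=0$ and a fixed rule for ties. Its *tree* is the family of clusters it forms. For an interval $\Theta$ we use three counts:

- $N(\Theta)$ is the number of distinct trees that occur on subintervals of positive length.
- $K(\Theta)$ is the number of exponents at which the tree is not locally constant.
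- $K^{\rm ord}(\Theta)$ is the same count for the ordered sequence of merges.

They satisfy $N-1\le K\le K^{\rm ord}$.

The distances $\delta_e$ are independent, with densities $f_e$ supported in $[1,2]$, so they always form a metric. The distribution is **$\kappa$-bounded** if every $f_e\le\kappa$. It is **$\kappa$-regular** if every $f_e$ is absolutely continuous on $\mathbb R$ and has Fisher information $\int (f_e')^2/f_e\le\kappa^2$. A typical regular example is a fixed metric perturbed by a smooth bump of width $\Theta(1/\kappa)$. Regular distributions are bounded, since $2\sup f_e\le\int|f_e'|\le\kappa$.

Sharma [1, Theorem 3.3] proved that a $\kappa$-bounded instance has $O(\kappa n^5\sqrt{\log n})$ hierarchy changes in expectation. To our knowledge, no better upper bound and no nontrivial smoothed lower bound were known.

**Main results.** We find the correct powers of $n$ and $\kappa$ in three settings.

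**R1. Bounded densities.** In the model of [1], the answer is $\kappa n^{3\pm o(1)}$, whether one counts trees or merge sequences.

**R2. Regular densities.** Smoothness of the noise saves a factor of $\sqrt n$ and, up to subpolynomial factors, no more.

**R3. Nonnegative exponents.** On $[0,\infty)$, the answer for trees is $\widetilde\Theta(\kappa n^2)$ under either noise assumption.

| Noise | Exponents | Lower bound on $\sup\mathbb EN$ | Upper bound on $\mathbb EK$ |
|---|---|---|---|
| bounded | $\mathbb R$ | $\kappa n^3e^{-O(\sqrt{\log n})}$ | $\kappa n^3\sqrt{\log n}$ |
| regular | $\mathbb R$ | $\kappa n^{5/2}/\log^{O(1)}n$ | $O(\kappa n^{5/2}\log n)$ |
| bounded or regular | $[0,\infty)$ | $\kappa n^2/\log^{O(1)}n$ | $O(\kappa n^2\log^5n)$ |

Sections 2 and 3 state the theorems and explain the ideas. The appendices contain the complete proofs.

## 2 Lower bounds on the number of cluster trees

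**Theorem 2.1 (Many trees survive smoothing).** Fix $q>0$. For all sufficiently large $n$ and all $400\le\kappa\le n^q$, there are

1. a $\kappa$-bounded distribution with $\mathbb EN(\mathbb R)\ge\kappa n^3e^{-O_q(\sqrt{\log n})}$;
2. a $\kappa$-regular distribution with $\mathbb EN(\mathbb R)\ge\kappa n^{5/2}/\log^{O(1)}n$;
3. a $\kappa$-regular distribution with $\mathbb EN([0,1])\ge\kappa n^2/\log^{O(1)}n$.

The trees counted in parts 1 and 2 occur at exponents $\alpha=-\Theta_q(\log n)$.

*Proof idea, with full proof in Appendix C.* A large seed cluster absorbs two sets of $n^{1-o(1)}$ singletons one at a time, so the tree records their order. When the scores of the two sets cross, the order passes through $n^{2-o(1)}$ intermediate states. Before this, the seed absorbs a sequence of large blocks. They write the exponent in digits and subtract those digits from the score gap. The reversal therefore repeats once for every digit string.

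Noise in a singleton's score limits the number of strings. Averaging about $n$ distances leaves noise of about $1/(\kappa\sqrt n)$. Concentrating the score on one rare short edge leaves about $1/(\kappa n)$, because probability $1/n$ fits in an interval of that length. For $\alpha\approx1$, each absorbed singleton also disturbs the remaining scores by about $1/(\kappa n)$, so we spread these scores over a range of about $1/\kappa$. ∎

**Corollary 2.2 (Dependence on the noise).** No bound $\mathbb EK([0,1])=O(\kappa^{1-\varepsilon}n^C)$ holds with constants $\varepsilon>0$ and $C$, even for regular distributions.

*Proof.* Apply part 3 with $\kappa=n^q$ and $q>C/\varepsilon$. ∎

These changes are visible to an ordinary loss. In parts 2 and 3, the same lower bounds hold for the expected number of discontinuities of Dasgupta's cost [12] with a fixed similarity graph (Remark C.5).

## 3 Matching upper bounds

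**Theorem 3.1 (Smoothed path complexity).**

1. Every $\kappa$-bounded distribution has $\mathbb EK^{\rm ord}(\mathbb R)\le\kappa n^3\sqrt{\log n}$.
2. Every $\kappa$-regular distribution has $\mathbb EK^{\rm ord}(\mathbb R)=O(\kappa n^{5/2}\log n)$.
3. Every $\kappa$-bounded distribution has $\mathbb EK([-\lambda,\infty))=O(2^\lambda\kappa n^2\log^5n)$ for all $\lambda\ge0$.

The implied constants are absolute.

*Proof idea, with full proofs in Appendices A and B.* The argument of [1] charges a tie to one extremal edge. We split the charge among all edges of the tied merge, in proportion to their influence. This small change gives part 1.

For part 2, the survival of a cluster is a monotone event. Integration by parts turns its boundary measure into a correlation with a sum of independent centered variables.

For part 3, the difficult ties occur when a large cluster absorbs a long run of small ones. We charge them to above-median edges at the most recently absorbed pieces. Lowering such an edge below its median makes its endpoints close in the tree, and a tree has few close pairs. ∎

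By part 3, obtaining $\kappa n^{2+\Omega(1)}$ trees requires $\alpha\le-\Omega(\log n)$. The location of the examples in Theorem 2.1 is therefore optimal up to a constant factor.

## 4 Related work

**Configuration of linkage algorithms.** Balcan, Nagarajan, Vitercik, and White [2] proved that power-mean linkage has pseudodimension $\Theta(n)$. Their lower bound lets each merge shift the next threshold, producing exponentially many trees. Sharma [1] uses a related assignment clock, with neutral padding, to prove NP-hardness. Both constructions rely on exponentially small offsets. Our clock borrows their feedback and padding ideas, and implements them with large blocks to withstand noise.

**Smoothed analysis.** Balcan, Dick, and Pegden [3] used independent bounded-density distances to prove dispersion for mixtures of single and complete linkage. Further dispersion results appear in [4]. The closest result is [1, Theorem 3.3], from whose proof we take the one-edge constrained run, the derivative estimate (1), and the use of the area formula. Repeating a random gadget a noise-dependent number of times also appears in lower bounds for Pareto sets [7].

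**Probabilistic and structural tools.** Our integration by parts is a continuous Margulis–Russo argument, in the spirit of geometric influences [8]. We also use Harris's inequality [9] and standard concentration bounds [10]. That disjoint tied merges commute is a classical consequence of reducibility [11].

## 5 Research directions

**Is the loss $e^{O(\sqrt{\log n})}$ necessary?** It is the remaining gap in R1. In our construction it arises because every clock digit requires exactly one rare edge. We have not optimized the logarithmic factors in R2 and R3.

**How many merge sequences occur for $\alpha\ge0$?** Theorem 3.1(3) concerns trees. Reordering disjoint merges may contribute more.

**Can tuning avoid enumeration?** Our lower bounds apply to methods that visit every tree. They do not bound the running time of arbitrary optimizers.

## Appendix A. A weighted count of ties

A *candidate* is an unordered pair $P=\{U,V\}$ of disjoint nonempty sets. Write $E(P)$ for the edges between them, and put
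$$F_P=\log D_\alpha(U,V),\qquad p_e=\frac{\delta_e^\alpha}{\sum_{e'\in E(P)}\delta_{e'}^\alpha}\quad(e\in E(P)).$$
The function $F_P$ is analytic in $(\alpha,\delta)$. As shown in [1],
$$\frac{\partial F_P}{\partial\delta_e}=\frac{p_e}{\delta_e},\qquad 0\le\frac{\partial F_P}{\partial\alpha}\le\gamma(\alpha):=\min\Big\{\frac{(\log2)^2}8,\frac{2\log n}{\alpha^2}\Big\}.\tag{1}$$
Indeed, $\partial_\alpha F_P$ equals both $(\log|E(P)|+\sum_ep_e\log p_e)/\alpha^2$ and $\int_0^1z\operatorname{Var}_{p(z\alpha)}(\log\delta)\,dz$. Direct integration gives $\int_{\mathbb R}\gamma=2\log2\,\sqrt{\log n}$.

We also use the *averaging property*: for disjoint $U,U',V$, the value $D_\alpha(U\cup U',V)$ lies between $D_\alpha(U,V)$ and $D_\alpha(U',V)$. In particular, the values of successive merges never decrease.

**Lemma A.1 (Generic ties).** Almost surely, each equation $F_P=F_Q$ with $E(P)\cap E(Q)=\emptyset$ has finitely many solutions $\alpha$, and no two of these equations share a solution. Any fixed $\alpha$ almost surely solves none of them.

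*Proof.* The distances are almost surely distinct. The analytic function $F_P-F_Q$ then has nonzero limits at $\pm\infty$, so it has finitely many zeros.

Its gradient in $\delta$ is positive exactly on $E(P)$ and negative exactly on $E(Q)$. This proves the last claim. It also shows that different unordered pairs $\{P,Q\}$ have linearly independent gradients. The common zeros of two equations thus form a manifold of codimension two in $(\alpha,\delta)$, whose projection to $\delta$ is null. ∎

A step is *strict* if only one candidate attains the minimum. An exponent is *critical* if some step $k$ is not strict. By Lemma A.1, exactly two candidates $P,Q$ then attain the minimum, and all other steps are strict whichever is chosen. We call $(\alpha,k,P,Q)$ a *tie*. At a noncritical exponent the merge sequence is locally constant.

For $e=uv$, the *constrained run* $\mathcal R_e$ forbids merging the clusters of $u$ and $v$. It has $n-2$ steps and does not depend on $\delta_e$. Let $\vartheta_{e,k}(\alpha)$ be the unique value of $\delta_e$ at which the forbidden candidate ties with step $k$ of $\mathcal R_e$. If no such value exists, set $f_e(\vartheta_{e,k})=0$. At a tie with $e\in E(P)$, the constrained run follows the true run for $k-1$ steps and then performs $Q$. Hence $\delta_e=\vartheta_{e,k}(\alpha)$.

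**Lemma A.2 (Weighted pivotal count).** Fix $e$. Let $g(\alpha,k)\in\{0,1\}$ be a measurable indicator that may depend on all distances except $\delta_e$. Then
$$\mathbb E\sum_{\substack{\text{ties }(\alpha,k,P,Q)\\ e\in E(P)}}p_e\,g(\alpha,k)\le2\int\gamma(\alpha)\sum_k\mathbb E\big[f_e(\vartheta_{e,k})\,g(\alpha,k)\big]\,d\alpha.$$

*Proof.* Condition on the other distances. Outside a finite set of exponents, $\mathcal R_e$ is locally constant. The ties in the sum almost surely avoid that set, since meeting it requires one of finitely many values of $\delta_e$.

On each remaining interval, the implicit function theorem makes $\vartheta=\vartheta_{e,k}$ smooth on its open domain. Wherever $\vartheta\in[1,2]$, equation (1) gives
$$p_e|\vartheta'|=\vartheta\,|\partial_\alpha F_P-\partial_\alpha F_Q|\le2\gamma,$$
with $p_e$ evaluated at $\delta_e=\vartheta$. By the one-dimensional area formula,
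$$\int f_e(z)\sum_{\alpha:\,\vartheta(\alpha)=z}p_eg\,dz=\int f_e(\vartheta)\,p_e|\vartheta'|\,g\,d\alpha\le2\int\gamma f_e(\vartheta)g\,d\alpha.$$
Sum over the intervals and over $k$, and take expectations. ∎

**Proof of Theorem 3.1(1).** Take $g=1$ and sum over $e$. Each critical exponent receives total weight two, one from each tied candidate. The expected number of critical exponents is therefore at most
$$\kappa\binom n2(n-2)\int\gamma\le\kappa n^3\sqrt{\log n}.\qquad∎$$

For $\emptyset\ne V\subsetneq S$, the *split run* forbids all merges between $V$ and $S\setminus V$. It does not depend on the edges that cross this partition.

**Proof of Theorem 3.1(2).** Fix $\alpha$ and $k\le n-2$. Let $\mathcal A_{V,k}$ be the event that

- $V$ is a cluster of the split run after $k-1$ steps, and
- in each of its first $k$ steps, every forbidden candidate has a strictly larger value than the merge performed.

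This event is increasing in the crossing distances. For a crossing edge $e$, given all other distances, it has the form $\{\delta_e>\tau_{e,V,k}\}$ with $\tau_{e,V,k}\in[0,\infty]$.

Put $\sigma_e=-f_e'(\delta_e)/f_e(\delta_e)$. These variables are independent and centered, with $\mathbb E\sigma_e^2\le\kappa^2$. Since $f_e(\tau)=-\int_\tau^\infty f_e'$,
$$\mathbb Ef_e(\tau_{e,V,k})=\mathbb E[\sigma_e\mathbf 1_{\mathcal A_{V,k}}].\tag{2}$$

Consider a tie $(\alpha,k,P,Q)$, and choose a cluster $V$ that belongs to $P$ but not to $Q$. The split run follows the true run for $k-1$ steps and then performs $Q$. All inequalities defining $\mathcal A_{V,k}$ hold, except that $F_P=F_Q$ at step $k$. Thus $\tau_{e,V,k}=\delta_e=\vartheta_{e,k}$ for every $e\in E(P)$.

Apply Lemma A.2 with $g$ indicating that $\vartheta_{e,k}=\tau_{e,V,k}$ for some $V$ crossed by $e$. Summing over $e$ and using (2),
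$$\mathbb EK^{\rm ord}(\mathbb R)\le2\int\gamma(\alpha)\sum_k\mathbb E\sum_ec_e\sigma_e\,d\alpha,\qquad c_e=\#\{V:\ e\text{ crosses }V,\ \mathcal A_{V,k}\text{ holds}\}.$$
Almost surely, $\mathcal A_{V,k}$ holds exactly when $V$ is a true cluster both before and after step $k$. The vector $c$ has entries in $\{0,1,2\}$ and is determined by a partition with one marked part. It therefore lies in a fixed set $\mathcal C$ of size at most $n^{n+1}$.

Symmetrization and Massart's finite-class bound [10] give
$$\mathbb E\max_{c\in\mathcal C}\sum_ec_e\sigma_e\le4\sqrt{2\log|\mathcal C|}\;\mathbb E\|\sigma\|_2=O(\kappa n^{3/2}\sqrt{\log n}).$$
Summing over $k$ and integrating $\gamma$ completes the proof. ∎

## Appendix B. The quadratic bound for exponents bounded below

We prove Theorem 3.1(3). Throughout, $\alpha\ge-\lambda$, $\alpha_+=\max(\alpha,0)$, and $\ell=\lfloor\log_2n\rfloor+1$.

A tie among four different clusters does not change the tree. After either merge, the averaging property makes the other merge strictly next, and both orders form the same clusters. It therefore suffices to count ties
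$$P=\{U,V\},\qquad Q=\{U,W\},\qquad|V|\le|W|.\tag{3}$$
We charge these to ordered pairs $(u,v)\in U\times V$. For each such pair, step $k$ of $\mathcal R_{uv}$ merges $U$ with $W$.

### B.1 Pieces, scales, and epochs

In each merge, call the larger cluster *heavy* and the other *light*, using a fixed rule for equal sizes. The *spine* of a cluster descends from it through heavy children. The light children along the spine are its *pieces*, ordered by attachment time.

A cluster has *scale* $s$ if $s$ is a power of two and its size lies in $[s,2s)$. A merge of value $D$ has *epoch* $\lfloor\alpha_+\log_2D\rfloor$. There are $\ell$ scales and at most $\alpha_++1$ epochs.

Suppose a step merges $U\ni u$ with a cluster of scale $s$. It is *mature for $u$* if $U$ already has at least $\ell$ pieces of scale $s$ attached in the epoch of this step. Otherwise it is *early*.

Fix a median $\operatorname{med}_e$ of each $\delta_e$. A candidate $\{X,V\}$ is *high* if its edges with $\delta_e\ge\operatorname{med}_e$ carry at least half of the sum $\sum_e\operatorname{med}_e^{\alpha_+}$ over all its edges. This is an increasing event. It has probability at least $1/2$, by the symmetry of independent fair bits.

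We divide the ties (3) into three types according to the step $Q$. If it is early, so is the tie. Otherwise let $s$ be the scale of $W$, and consider the last $\ell$ pieces of $U$ of scale $s$. The tie is *high* if one of them forms a high candidate with $V$, and *low* if none does.

### B.2 Early ties

In $\mathcal R_{uv}$, the cluster of $u$ is light in at most $\ell-1$ steps, since each such step at least doubles it. These steps divide its other merges into at most $\ell$ stretches. Within a stretch, every absorbed cluster becomes a piece and remains one. Each stretch therefore has at most $\ell$ early steps for each scale and epoch.

Thus at most $\min\{n,2\ell^3(\alpha_++1)\}$ steps are early for $u$. Apply Lemma A.2 with the indicator of these steps and sum over $(u,v)$. The expected number of early ties is at most
$$2\kappa n^2\int\gamma(\alpha)\min\{n,2\ell^3(\alpha_++1)\}\,d\alpha=O(\kappa n^2\log^5n),$$
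as one sees by splitting the integral at $1$ and $n$.

### B.3 Low ties

Let $U\ni u$ and $V\ni v$ be the clusters before step $k$ of $\mathcal R_{uv}$. Set $g=1$ if, for some scale $s$, the cluster $U$ has at least $\ell$ pieces of scale $s$, and none of the last $\ell$ that avoids $u$ is high with $V$. This indicator does not depend on $\delta_{uv}$, and it equals one at every low tie.

Fix $\alpha$, $k$, and a set $V$ containing $v$ but not $u$. Condition on the distances that do not cross $V$. Up to a null set, $V$ is the cluster of $v$ before step $k$ exactly when both of the following hold:

- the split run completes $V$ within $k-1$ steps;
- each of its first $k-1$ merges beats every crossing candidate other than the one containing $uv$.

This event is increasing in the crossing distances. On it, $U$ and its pieces are those of the split run, so the conditioning fixes them.

For one scale, the requirement that at least $\ell-1$ specified disjoint pieces all fail to be high is a decreasing event of probability at most $2^{1-\ell}$. Harris's inequality says that an increasing and a decreasing event in a product space are nonpositively correlated. Summing over $V$ and $s$ gives
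$$\mathbb Eg\le\ell\,2^{1-\ell}\le2\ell/n.$$
By Lemma A.2, the expected number of low ties is at most $4\kappa n^2\ell\int\gamma$.

### B.4 High ties

Let $X$ be a high piece at a high tie of scale $s$. We claim that, with weights computed in $P$,
$$\sum_{e\in X\times V:\ \delta_e\ge\operatorname{med}_e}p_e\ge\frac{2^{-\lambda}s}{4n}.\tag{4}$$
If $\alpha\le0$, at least half of the edges in $X\times V$ are counted, and each has $p_e\ge2^{-\lambda}/(|U||V|)$. This proves (4).

Now let $\alpha>0$. Comparing each distance with its median shows that the counted edges carry at least half of $\sum_{e\in X\times V}\delta_e^\alpha$. When $X$ was attached, at some value $D$, the set $V$ was a union of current clusters. Hence $D_\alpha(X,V)\ge D$. Since merge values never decrease, maturity places that attachment in the current epoch. Thus $D^\alpha\ge D_\alpha(U,V)^\alpha/2$. The sum in (4) is then at least $|X|/(4|U|)$, which proves the claim.

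Define $g_s(u,v,k)=1$ if all of the following hold at step $k$ of $\mathcal R_{uv}$:

- the cluster $U$ of $u$ merges with a cluster of scale $s$;
- $u$ lies in one of the last $\ell$ pieces of $U$ of scale $s$;
- the cluster of $v$ has fewer than $2s$ points;
- $\vartheta_{uv,k}$ exists and is at least $\operatorname{med}_{uv}$.

This indicator does not depend on $\delta_{uv}$, and it equals one for every edge counted in (4).

**Lemma B.1 (Few close pairs).** For fixed $\alpha$ and $s$, we have $\sum_{u,v,k}\mathbb Eg_s(u,v,k)\le12ns\ell^2$.

*Proof.* Nested light clusters differ in size by a factor of at least two. So $u$ belongs to at most one light cluster $X$ of scale $s$ in $\mathcal R_{uv}$. At a step with $g_s=1$ we have $|U|\ge2s$, and the step adds another piece of scale $s$ after $X$ on the same spine. There are therefore at most $\ell$ such steps. By the independence of $\delta_{uv}$,
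$$\sum_k\mathbb Eg_s(u,v,k)\le2\ell\,\Pr\big[\exists k:\ g_s(u,v,k)=1,\ \ \delta_{uv}<\operatorname{med}_{uv}\big].$$

On the event on the right, the true run follows $\mathcal R_{uv}$ until it merges clusters $U'\ni u$ and $V'\ni v$, no later than step $k$. Here $|V'|<2s$. Fix the true tree and $v$, and count the possible points $u$.

If $|U'|<2s$, then $u$ lies in the largest true cluster that contains $v$ and has fewer than $4s$ points. This leaves fewer than $4s$ choices.

If $|U'|\ge2s$, then $V'$ is the largest true cluster that contains $v$ and has fewer than $2s$ points, and $U'$ is its sibling. Also $X\subsetneq U'\subseteq U$, so $X$ is among the last $\ell$ pieces of $U'$ of scale $s$. This leaves fewer than $2s\ell$ choices.

The event therefore holds for at most $6ns\ell$ ordered pairs. ∎

Combine (4), Lemma A.2, and Lemma B.1, and sum over the $\ell$ scales. The expected number of high ties is at most $96\cdot2^\lambda\kappa n^2\ell^3\int\gamma$. Adding the three types proves Theorem 3.1(3). ∎

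## Appendix C. The lower-bound construction

The construction has three variants. The *spiked*, *negative*, and *positive* variants prove parts 1, 2, and 3 of Theorem 2.1, respectively. Notation in this appendix is local. Asymptotics refer to $n\to\infty$ with $q$ fixed, uniformly in $\kappa$ and all other variables.

### C.1 Parameters and points

Put $\beta=100(q+1)\log n$ and $\zeta=n^{-10(q+1)}$. The exponent depends on a parameter $t\in[0,\Lambda^{-4}]$ as follows.

| | positive | negative | spiked |
|---|---|---|---|
| $\alpha$ | $1-t$ | $-\beta(1+t)$ | $-\beta(1+t)$ |
| base $b$ | $2$ | $2$ | $\lceil e^{\sqrt{\log n}}\rceil$ |
| slack $\Lambda$ | $\lceil\log^2n\rceil$ | $\lceil\log^2n\rceil$ | $b^2$ |
| resolution $H$ | $\kappa$ | $\kappa\sqrt n/\Lambda^{20}$ | $\kappa n/\Lambda^{20}$ |

Set
$$L=\lfloor\log_bH\rfloor,\quad M=(b-1)L,\quad R=\Lambda^3,\quad s=\lfloor n/\Lambda^5\rfloor,\quad m=\lfloor n/\Lambda^{20}\rfloor,$$
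$$u_j=\Lambda^{-7}(b+b/L)^{-j},\qquad\omega=\Lambda^{-8}b^{-L}.$$
Then $\log^2n\le\Lambda=n^{o(1)}$ and $M=o(\Lambda)$. Also $\omega\ge\Lambda^{-8}/H$ and $\omega=o(u_L/L)$. Let $\nu=\Lambda/(\kappa s)$ in the positive variant and $\nu=\zeta$ in the others.

An *item* is a pair $(j,y)$ with $1\le j\le L$ and $1\le y<b$. Number the items $i=1,\dots,M$ by increasing $j$, and then by decreasing $y$. Item $i=(j,y)$ has weight and threshold
$$w_i=yu_j,\qquad\theta_i=\Big(y-\frac1{4L}\Big)u_j.$$

The point set consists of:

- a *seed* $A=A_0\cup A_1\cup A_2\cup A_3$, where $|A_0|=Rs$ and the other three parts have size $s$;
- two sets $B_i^+,B_i^-$ of size $s$ for each item;
- two sets $I,J$ of $m$ points each, called *movers*;
- a set $G$ of all remaining points, with $|G|\ge n/2$.

The sets $A_0,\dots,A_3$, $B_i^\pm$, and $G$ are *blocks*. The sets $A$, $B_i^\pm$, and $G$ are *groups*. Each mover $v$ gets an independent offset $\mu_v$, uniform on $[\omega/4,\omega/2]$. We will fix the offsets at the end.

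### C.2 Distances and similarities

Let $\rho=\pi/\kappa<0.008$. Let the $\xi_e$ be independent, with density $\cos^2(\pi z/2)$ on $[-1,1]$. An edge of *nominal length* $d_e$ has distance $\delta_e=d_e(1+\rho\xi_e)$. Its Fisher information is $\pi^2/(\rho d_e)^2\le\kappa^2$.

The nominal length is $1.1$ within a group and $1.9$ between movers. Every other edge has an *affinity* $x$, which is zero unless listed below.

| Endpoints | Affinity |
|---|---|
| $A_0$ and $B_i^\pm$ | $c_i=1-i/\Lambda$ |
| $G$ and $B_i^\pm$ | $h_i=c_iR/(R+i+5/2)$ |
| $A_1$ and $B_i^+\cup I$ | $2/\Lambda$ |
| $A_1\cup A_2$ and $B_i^-\cup J$ | $1/\Lambda$ |
| $A_3$ and $B_i^-$ | $\theta_i$ |
| $B_i^+$ and $J\cup\bigcup_{i'>i}B_{i'}^-$ | $w_i$ |
| $A_0$ and any mover | $1/\Lambda$ |
| $A_3$ and mover $v$ | $\mu_v$ |

All nonzero affinities lie in $[n^{-q-2},1]$. In the positive variant, affinity $x$ means nominal length $d(x)=1.8-x/2$. In the other variants, $d(0)=1.8$ and $d(x)=1.3x^{-1/\beta}$ for $x>0$.

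Put $\phi(\alpha)=\mathbb E(1+\rho\xi_e)^\alpha$. The spiked variant makes one further change. Suppose a mover has affinity $x>0$ with a block $X\ne A_3$. Each edge between them is independently a *spike* with probability $1/|X|$, and otherwise is treated as having affinity zero. The length of a spike is uniform on
$$\Big[d^*,\,d^*+\frac1{\kappa|X|}\Big],\qquad d^*=1.3\,\big(\phi(-\beta)\,|X|\,x\big)^{-1/\beta}\in[1.27,1.34].$$
The two parts of this mixture have disjoint supports, and each contributes density at most $\kappa$.

For fixed offsets, all three distributions are therefore $\kappa$-bounded, and the two unspiked ones are $\kappa$-regular. Distances within groups lie in $[1,1.12]$. All others lie in $[1.27,2]$.

Define the *similarity* of an edge and the function $\psi_t$ by
$$\begin{aligned}
\operatorname{sim}_e&=2\big(1.8^\alpha-\delta_e^\alpha/\phi(\alpha)\big),&\psi_t(x)&=2\big(1.8^\alpha-d(x)^\alpha\big)&&\text{(positive variant)},\\
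\operatorname{sim}_e&=(\delta_e/1.3)^\alpha/\phi(\alpha),&\psi_t(x)&=x^{1+t}&&\text{(other variants)}.
\end{aligned}$$
Let $\operatorname{sim}(U,V)$ be the average over $U\times V$. It is a strictly decreasing function of $D_\alpha(U,V)$, so linkage always merges the most similar pair. We also write
$$\Sigma(C,V)=\frac{|C|}s\operatorname{sim}(C,V),$$
which is additive in $C$.

In every variant, $\psi_t(0)=0$, $\psi_0(x)=x$, and $\psi_t''\ge t/4$ on $(0,1]$. Since $t\log n=o(1/R)$,
$$\psi_t(x)=x\,(1+o(1/R))\quad\text{and}\quad\psi_t'(x)\ge\tfrac12\qquad(n^{-q-2}\le x\le1).\tag{5}$$

Let $Y_e=(1+\rho\xi_e)^\alpha/\phi(\alpha)$, which has mean one. Substitution gives the following formulas.

- In the positive variant, affinity $x$ gives similarity $\psi_t(x)-2d(x)^\alpha(Y_e-1)$. An edge between movers has similarity $2(1.8^\alpha-1.9^\alpha Y_e)\in[-1,0]$.
- In the other variants, an unmodified edge of affinity $x>0$ has similarity $\psi_t(x)Y_e$. Edges of affinity zero and edges between movers have similarity in $[0,1.35^{-\beta}]\subset[0,\zeta]$.
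- A spike at block $X$ has similarity
$$|X|\,\chi_X(t)\,\psi_t(x)\Big(1+O\Big(\frac\beta{\kappa|X|}\Big)\Big),\qquad\chi_X(t)=\frac{|X|^t\phi(-\beta)^{1+t}}{\phi(\alpha)}=1+o(1).\tag{6}$$
The factor $\chi_X$ depends on the block only through its size.

All $Y_e$ and all similarities are $n^{O(1)}$-Lipschitz in $t$.

**Lemma C.1 (Uniform concentration).** The following event $\mathcal E$ has probability at least $1-1/n$. For every $t$, the average of $Y_e$ over the $r$ edges joining two blocks, or a mover and a block, is within $\Lambda^2/(\kappa\sqrt r)$ of one. Moreover, no mover has more than $\log n$ spikes at any block.

*Proof.* If $|\alpha|\rho\le1$, then $|Y_e-1|=O(|\alpha|\rho)$. Otherwise $(1+\rho\xi_e)^\alpha$ is within a constant factor of its maximum whenever $\xi_e$ is within $1/(|\alpha|\rho)$ of the maximizing endpoint. That event has probability $\Omega((|\alpha|\rho)^{-3})$, so $Y_e=O((|\alpha|\rho)^3)$ always.

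In both cases, $|Y_e-1|=O(\log^3n/\kappa)$. By Hoeffding's inequality, one average at one value of $t$ exceeds half the allowed deviation with probability $e^{-\Omega(\log^2n)}$. Take a union bound over the averages and a net of $n^{O(1)}$ values of $t$. Finally, a mover has at least $j$ spikes at a given block with probability at most $1/j!$. ∎

Suppose $C$ consists of $A$ and at most $M$ item blocks. Let $V$ be another item block or, in an unspiked variant, a single mover. On $\mathcal E$, replacing each block's average similarity by $\psi_t$ of its affinity changes $\Sigma(C,V)$ by
$$O\Big(\frac{(\sqrt R+M+3)\Lambda^2}{\kappa\sqrt{s|V|}}\Big)=O\Big(\frac{\Lambda^4}{\kappa\sqrt{s|V|}}\Big).\tag{7}$$

### C.3 A clock that survives noise

Define the signal $g(t)=\psi_t(2/\Lambda)-2\psi_t(1/\Lambda)$. Then $g(0)=0$, and the bound on $\psi_t''$ gives $g(\Lambda^{-4})\ge\Lambda^{-6}/4$. For a nonzero word $a\in\{0,\dots,b-1\}^L$, put
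$$r_a(t)=g(t)-\sum_{j=1}^L\psi_t(a_ju_j).$$
Summing a geometric series gives
$$\sum_{j'>j}a_{j'}u_{j'}\le\frac L{L+1}u_j\le\Big(1-\frac1{2L}\Big)u_j\qquad(j\ge0).\tag{8}$$
Hence $r_a(0)\le-u_L<-\omega$ and $r_a(\Lambda^{-4})>\omega$. By continuity, there is a deterministic closed interval $\Delta_a$ on which $|r_a|\le\omega$, with values $-\omega$ and $\omega$ at its endpoints.

**Lemma C.2 (Merge schedule).** Assume $\mathcal E$ and let $t\in\Delta_a$. The groups form first. Then, for $i=1,\dots,M$, the cluster of $A$ absorbs one of $B_i^\pm$, and the cluster of $G$ absorbs the other. These $2M$ steps are strict. For $i=(j,y)$, the cluster of $A$ takes $B_i^+$ exactly when $y=a_j$.

*Proof.* The groups form first because their internal distances are smaller than all others. We continue by induction on $i$. Before round $i$, let $C\supseteq A$ and $G'\supseteq G$ be the two growing clusters, so that $|C|=(R+i+2)s$.

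*Order of the merges.* Fix $i'\ge i$. The blocks other than $A_0$ contribute $o(1)$ to $\Sigma(C,B_{i'}^\pm)$. Also $|G'\setminus G|/|G|=o(\Lambda^{-4})$. By (5), (7), and Lemma C.1,
$$\operatorname{sim}(C,B_{i'}^\pm)=\frac{c_{i'}R}{R+i+2}+o(1/R),\qquad\operatorname{sim}(G',B_{i'}^\pm)=h_{i'}+o(1/R).$$
These values are $1-o(1)$.

Every other current pair has similarity at most $o(1)$. For two item blocks this follows from $w_{i'}\le\Lambda^{-7}$. For a pair involving a mover, the bound is $O(\log n/\Lambda)$. For $C$ and $G'$, all but an $O(\Lambda^{-2})$ fraction of the edges lie in $A_0\times G$ and have affinity zero.

The gaps between the three numbers
$$\frac{c_iR}{R+i+2}>h_i>\frac{c_iR}{R+i+3}$$
are $(1/2+o(1))/R$, and the values for later items are lower by $\Omega(1/\Lambda)$. So $C$ first absorbs one of $B_i^\pm$. Its similarity to the other block then drops to the third number, up to $o(1/R)$. Hence $G'$ absorbs that block next.

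*Choice of the block.* Call an item *accepted* if $C$ takes its plus block. By (7),
$$\Sigma(C,B_i^+)-\Sigma(C,B_i^-)=g(t)-\sum_{i'<i\text{ accepted}}\psi_t(w_{i'})-\psi_t(\theta_i)+O\Big(\frac{\Lambda^9}{\kappa n}\Big).$$
The error is $o(\omega)$, since $H\le\kappa n/\Lambda^{20}$. Substitute $g=r_a+\sum_j\psi_t(a_ju_j)$, and use the induction hypothesis and (5). For $i=(j,y)$, the difference becomes
$$a_ju_j\mathbf 1\{y\ge a_j\}+\sum_{j'>j}a_{j'}u_{j'}-\Big(y-\frac1{4L}\Big)u_j+o(u_j/L).$$
If $y=a_j$, the main terms total at least $u_j/(4L)$. If $y\ne a_j$, they total at most $-u_j/(4L)$ by (8). ∎

Write $C_a$ for the cluster of $A$ after round $M$. Different words give different clusters $C_a$ of the same size, and hence different trees. In particular, the intervals $\Delta_a$ are disjoint.

### C.4 Sorting the movers

In the unspiked variants, call every mover *good*. In the spiked variant, a mover is *good for $a$* if it has exactly one spike at each block of $C_a$ where it can have spikes.

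There are two such blocks for a mover in $I$, and at most $L+3$ for a mover in $J$. Each succeeds independently with probability $(1-1/|X|)^{|X|-1}\ge1/e$. A given pair in $I\times J$ is therefore good with probability at least $p_0$, where $p_0=e^{-L-5}$ in the spiked variant and $p_0=1$ otherwise. The large base $b$ serves to keep $L$ small here.

**Lemma C.3 (Mover scores).** Assume $\mathcal E$ and let $t\in\Delta_a$. Consider a state after round $M$ in which $C$ consists of $C_a$ and some movers, and the other movers are singletons.

1. Each remaining good mover has $\operatorname{sim}(C,v)=(1+o(1))/\Lambda$. Every pair other than $C$ and a mover has similarity at most $O(\Lambda^{-2})$.
2. Absorbing one more mover changes $\Sigma(C,v)-\Sigma(C,v')$ by at most $\nu$, for any two movers $v,v'$ that remain.
3. Remaining good movers $v\in I$ and $v'\in J$ satisfy $|\Sigma(C,v)-\Sigma(C,v')-r_a(t)|\le\omega/2$.

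*Proof.* For part 1, the block $A_0$ contributes $(1+o(1))R/\Lambda$ to $\Sigma(C,v)$, and the rest of $C$ contributes $O(1)$. Also $|C|/s=(1+o(1))R$. The clusters $C$ and $G'$ coincide with $A_0$ and $G$ up to an $O(\Lambda^{-2})$ fraction, and $G$ has affinity zero with $A_0$ and with every mover. Two movers have similarity at most $\zeta$. These facts give part 1.

For part 2, the similarities of two edges between movers differ by $O(1/\kappa)$ in the positive variant, and by at most $\zeta$ otherwise. Divide by $s$.

For part 3, the contributions of $A_0$ cancel up to noise. Those of $A_1$, $A_2$, and the accepted blocks give $r_a(t)$. In the spiked variant they give $(1+o(1))r_a(t)$, because these blocks have equal sizes and share one factor $\chi_X$ in (6). The offsets contribute at most $(1/4+o(1))\omega$ in absolute value. Absorbed movers contribute at most $2m\nu=o(\omega)$.

The remaining noise is $O(\Lambda^7/(\kappa\sqrt n))$ in the unspiked variants, by (7). It is $O(\Lambda^7/(\kappa n))$ in the spiked variant, by (6). Both are $o(\omega)$ by the choice of $H$. ∎

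Exchanging two movers alters later scores, so one tie could in principle rearrange many movers. The next lemma will exclude this.

**Lemma C.4 (No crowding).** The following event $\mathcal F$ has probability at least $1-1/n$. There is no $t$ and no state reached by strict steps that has a cluster $C\supseteq A$ and $\Lambda$ singleton movers whose values $\Sigma(C,v)$ lie in an interval of length $\Lambda^2\nu$.

*Proof.* Fix a set $T$ of $\Lambda$ movers. Let $\mathcal C_T$ be the family of clusters formed on $S\setminus T$ at noncritical exponents. Applying Theorem 3.1(1) conditionally on the offsets gives $\mathbb E|\mathcal C_T|\le n^{O(1)}$.

If strict steps leave all of $T$ as singletons, the same steps are strict on $S\setminus T$ and persist at nearby exponents. So the cluster $C$ in the statement belongs to $\mathcal C_T$.

Condition on all randomness except the offsets of $T$. This fixes $\mathcal C_T$. For fixed $t$ and $A\subseteq C\in\mathcal C_T$, the values $\Sigma(C,v)$ with $v\in T$ are independent, and
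$$\frac{\partial\Sigma(C,v)}{\partial\mu_v}=\psi_t'(\mu_v)\cdot\frac1s\sum_{z\in A_3}Y_{vz}.$$
This derivative is at least $1/4$ in the positive variant. In the others it is at least $n^{-2(q+1)}$, since $Y_e\ge((1-\rho)/(1+\rho))^{|\alpha|}$.

Each offset has density $4/\omega$. The probability that $\Sigma(C,v)$ falls in a given interval of length $4\Lambda^2\nu$ is thus $O(\Lambda^{16}/n)$ in the positive variant and $o(1/n)$ otherwise. In all cases it is at most $1/(8m)$.

Choose a net of $n^{O(1)}$ values of $t$ such that rounding to it changes each $\Sigma(C,v)$ by at most $\nu$. Crowding forces all values from $T$ to lie within $2\Lambda^2\nu$ of the first one at some net point. A union bound over $T$, $C$, and the net gives probability at most
$$(2m)^\Lambda\,n^{O(1)}\,(8m)^{1-\Lambda}=n^{O(1)}4^{-\Lambda}\le1/n.\qquad∎$$

### C.5 Counting the trees

**Proof of Theorem 2.1.** Assume $\mathcal E$, $\mathcal F$, and the conclusions of Lemma A.1. Fix a nonzero word $a$, and let $Z_a$ be the number of good pairs in $I\times J$. By Lemma C.3(1), after round $M$ the cluster of $A$ absorbs movers one at a time for as long as a good mover remains.

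For noncritical $t\in\Delta_a$, let $\Phi(t)$ count the good pairs $(v,v')\in I\times J$ in which $v$ is absorbed first. The tree determines $\Phi(t)$. The endpoints of $\Delta_a$ are almost surely noncritical. By Lemma C.3(3), $\Phi$ equals $0$ at one endpoint and $Z_a$ at the other.

We claim that $\Phi$ jumps by at most $\Lambda^2$ across each critical value $t_*$. A tie during group formation has no effect, because the resulting state is fixed and all later steps are strict. There is no tie during the clock. A tie after the last good mover is absorbed also has no effect.

In the remaining case, sort the remaining movers at the tied state by decreasing $\Sigma(C,v)$. Let $j$ be the first position followed by a gap larger than $\Lambda\nu$, or the last position if there is no such gap. The event $\mathcal F$ gives $j<\Lambda$.

By Lemma C.3(2), these first $j$ movers stay strictly ahead of the others for the next $j$ steps. Their values start at most $\Lambda^2\nu$ below that of a good mover, so their similarities to $C$ remain at least $(1-o(1))/\Lambda$. Thus, for all $t$ near $t_*$, the next $j$ steps absorb exactly these movers, in some order. The runs then reach a common state, and all later steps are strict. Only pairs among these $j$ movers can change order, which proves the claim.

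It follows that $\Phi$ takes at least $Z_a/\Lambda^2$ values on $\Delta_a$, each on an interval of positive length. Different values and different words give different trees. With $\Theta$ the range of exponents used,
$$\mathbb EN(\Theta)\ge\frac1{\Lambda^2}\sum_{a\ne0}\mathbb E\big[Z_a\mathbf 1_{\mathcal E\cap\mathcal F}\big]\ge\frac{(b^L-1)\,m^2\,(p_0-2/n)}{\Lambda^2}=\Omega\Big(\frac{p_0Hn^2}{b\,\Lambda^{42}}\Big).$$

In the positive variant this is $\Omega(\kappa n^2/\Lambda^{42})$, and in the negative variant it is $\Omega(\kappa n^{5/2}/\Lambda^{62})$. In both, $\Lambda=\lceil\log^2n\rceil$. In the spiked variant, $L$, $\log b$, and $\log\Lambda$ are all $O_q(\sqrt{\log n})$, so the bound is $\kappa n^3e^{-O_q(\sqrt{\log n})}$.

Some fixed choice of the offsets has conditional expectation at least this large. With that choice, the distances are independent and satisfy the required density assumptions. ∎

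**Remark C.5 (Dasgupta's cost).** Dasgupta's cost sums, over the edges of a given graph, the size of the smallest cluster containing both endpoints. In an unspiked variant, take the star joining one seed point to every point of $I$. On $\mathcal E\cap\mathcal F$, its cost at noncritical $t\in\Delta_a$ is
$$m|C_a|+\binom{m+1}2+m^2-\Phi(t).$$
It therefore has at least $m^2/\Lambda^2$ discontinuities in each $\Delta_a$. Fixing offsets for which $\mathcal E\cap\mathcal F$ has conditional probability at least $1-2/n$ gives the bounds of Theorem 2.1(2) and (3) for this loss.
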